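\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\jz}{\langle z\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\fm}{\mathfrak m}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{PDE Models with Solution-Dependent Neural Network Closures:\\ Global Convergence of Adjoint Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural closure model is a PDE containing a neural network whose inputs include the solution of that same PDE. Such models are trained by adjoint gradient descent, but the available global convergence theorems cover only networks that do not see the solution. We prove global convergence for closures that depend on the position, a case parameter, the solution and its gradient. The equations are semilinear parabolic systems in any dimension and the two-dimensional Navier--Stokes equations, where the coefficient of the convective term is also trained. For a class of wide one-layer networks, the trained solution converges strongly to any $L^2$ target, with no smallness or stability assumption. For deep networks of any finite width with a positional encoding, we obtain polynomial and exponential rates from every initialization. For steady problems, training either converges globally or reaches a singular point of the PDE in finite time. The second outcome does occur, and an arbitrarily small damping removes it, including for three-dimensional Navier--Stokes flow at any Reynolds number. The proofs use the action of affine changes of the unknown on the class of closures.
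\end{abstract}

\section{Introduction}

We study the minimization of
\begin{equation}\label{eq:J}
J(\theta)=\ell(u),\qquad \ell(u)=\tfrac12\norm{u-h}_{L^2(\Omega)}^2,
\end{equation}
where $h$ is a target and $u:\Omega\to\R^m$ solves
\begin{equation}\label{eq:PDE}
\partial_s u+Au+\kappa\,Q(u,u)+\nabla\mathsf p=F_\theta(y,u,\nabla u),\qquad u|_{s=0}=u_{\rm in}.
\end{equation}
Here $y=(s,x,\lambda)\in\Omega=(0,S)\times U\times\{\lambda_1,\dots,\lambda_K\}$. The variable $s$ is physical time, and the distinct real numbers $\lambda_k$ label the training cases, for instance by Reynolds number. The operator $A$ is elliptic. For the Navier--Stokes equations $Q(u,v)=(u\cdot\nabla)v$ and $\mathsf p$ is the pressure; otherwise these two terms are absent. The closure $F_\theta$ is a neural network shared by all cases. The parameter $\theta$ consists of its weights and the scalar $\kappa$. It follows the gradient flow of $J$ in training time $t$, with the gradient computed from the adjoint PDE.

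Sirignano, MacArt and Spiliopoulos \cite{SMS} proved global convergence of this algorithm for a linear elliptic PDE with a neural source term $F_\theta(x)$ and an objective made of finitely many moments. Riedl, Sirignano and Spiliopoulos \cite{RSS} treated semilinear parabolic equations with a source $F_\theta(s,x)$, and proved that $u$ converges weakly to $h$ in the infinite-width limit. In both papers the network is absent from the linearized PDE, so the adjoint equation obeys estimates that are uniform in training time.

For a closure model this is no longer so. The derivatives of $F_\theta$ in $(u,\nabla u)$ are coefficients of the adjoint equation. Their size $R$ is known only to be $O(\sqrt t)$, and Gronwall estimates for the PDE lose a factor $e^{CR^2}$. The network is also evaluated on the graph of $(u,\nabla u)$, which moves during training.

We prove that, for the networks with $N$ hidden units described in Section \ref{S:main} and every target $h$,
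\[
\lim_{N\to\infty}\lim_{t\to\infty}\mathbb E\norm{u^N_t-h}^2_{L^2(\Omega)}=0 .
\]
The argument has three parts. First, if $u$ solves \eqref{eq:PDE} and $v$ is a smooth function with the same initial and boundary data, then $u+\epsilon(v-u)$ solves an equation of the same form with a transformed closure. Differentiating in $\epsilon$ gives a descent direction that is \emph{affine} in the current closure, however unstable the PDE may be. Second, this direction involves a derivative of the closure, so it need not lie in the tangent space of the network. We show that approximating it costs only a logarithm. The gradient is therefore at least of order $1/(R\log R)$ while the loss stays above $\ell(v)$ by a fixed amount. Third, $\int^\infty dR/(R\log R)=\infty$, and this prevents the parameters from escaping to infinity at positive loss.

\subsection{Applications and Earlier Work}

Solution-dependent networks are the ones used in turbulence modeling \cite{DPM,DMS}. The application in \cite{SMS} is a Reynolds-averaged Navier--Stokes (RANS) closure for channel flow that depends on position, Reynolds number and the mean shear, among other variables. It lies outside the theory of that paper, and instability was reported after long training. Zhang and Karniadakis \cite{ZK} show numerically that learned steady closures can have several solutions, and they obtain well-posedness from monotonicity. They do not study the convergence of training.

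For learned nonlinearities in parabolic equations, Kaltenbacher and Nguyen \cite{KN} and Aarset, Holler and Nguyen \cite{AHN} use the tangential cone condition, which yields local convergence. For neural ODEs with finitely many data points, \cite{BPV} proves convergence when the initial loss is small, and \cite{GSLG} when the state dimension is large. Global convergence for semilinear PDEs is proven in \cite{SSC} for a different problem, where the network represents the solution of a known equation. To our knowledge, no earlier global theorem covers adjoint training of a PDE term that depends on the solution.

Several ingredients are borrowed. The infinite-width limit is of neural tangent kernel type \cite{JGH}, our units are Fourier features \cite{RR}, and the return to finite $N$ by monotonicity of the loss follows \cite{SMS}. Gradient bounds weighted by the size of the parameters go back to Cerami \cite{Cer}, and the deduction of rates from gradient inequalities to Polyak \cite{Pol}. Rescalings and translations of weights that \emph{preserve} the loss are a known source of conservation laws \cite{DHL,Kun}. The transformations used here decrease it.

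\subsection{Organization of the Article}

Section \ref{S:main} states the results for time-dependent models, and Section \ref{S:steady} those for steady models and RANS closures. Section \ref{S:kernel} gives bounds for the kernel. Well-posedness and the limit $N\to\infty$ are treated in Section \ref{S:wp}. Global convergence of the limit and pre-limit systems is proven in Sections \ref{S:limit} and \ref{S:prelimit}. Sections \ref{S:steadyproof} and \ref{S:deepproof} contain the remaining proofs. Section \ref{S:ext} describes what is left open.

\section{Main Results}\label{S:main}

We give $\Omega$ the product of Lebesgue and counting measure, and write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\Omega)$. Differential equations are imposed in each case $\lambda_k$ separately.

\begin{assumption}\label{A:pde}
One of the following holds.
\begin{itemize}
\item[(P)] $U\subset\R^d$ is a smooth bounded domain, $d$ and $m$ are arbitrary, $Q=0$, $\mathsf p=0$, and $u=0$ on $\partial U$. The operator $A=-\nabla\cdot(\nu(x,\lambda)\nabla)$ acts on each component, with a smooth, symmetric, uniformly positive matrix $\nu$.
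\item[(NS)] $U$ is a square with periodic boundary conditions, $d=m=2$, $A=-\nu(\lambda)\Delta$ with $\nu>0$, $Q(u,v)=(u\cdot\nabla)v$, and $\nabla\cdot u=0$.
\end{itemize}
The datum $u_{\rm in}$ is smooth and satisfies the boundary and divergence conditions. The target is any $h\in L^2(\Omega)$, divergence-free in case (NS).
\end{assumption}

A function $v$ is \emph{admissible} if it is smooth on $\bar\Omega$ and satisfies the initial, boundary and divergence conditions. Every target is an $L^2$ limit of admissible functions. Let $\Pi$ be the Leray projection in case (NS) and the identity in case (P). Set
\[
\cA=\partial_s+A,\qquad z(u)=(u,\nabla u)\in\R^n,\qquad q_v(y,z(u))=Q(u,v)+Q(v,u).
\]
The function $q_v(y,z)$ is linear in $z$ and in $v$. Equation \eqref{eq:PDE} reads
\[
\mathcal E(\theta,u):=\Pi\big[\cA u+\kappa Q(u,u)-F_\theta(y,z(u))\big]=0 .
\]
Its derivatives are $G=-\partial_\theta\mathcal E$ and $L=\partial_u\mathcal E$, where
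\begin{equation}\label{eq:L}
L\psi=\Pi\big[\cA\psi+\kappa Q(u,\psi)+\kappa Q(\psi,u)-\partial_zF_\theta(y,z(u))\,z(\psi)\big].
\end{equation}
The adjoint method solves $L^*\hat u=u-h$ with $\hat u|_{s=S}=0$ and sets $\nabla J=G^*\hat u$.

\paragraph{The network.} The inputs are normalized by their magnitude, and the output is scaled back. Define
\[
\jz=\sqrt{1+|z|^2},\qquad \zeta(z)=(\zeta_0,\dots,\zeta_n)=\frac{(1,z)}{\jz},\qquad F[f](y,z)=\jz\, f(y,\zeta(z)).
\]
Here $f$ is a function of $\xi=(y,\zeta)\in\Xi=\bar\Omega\times\mathbb S^n$. The closure is $F[f^N]$, with
\begin{equation}\label{eq:net}
f^N(\xi)=f^0(\xi)+\frac1{N^\beta}\sum_{i=1}^N\varphi(\xi;\alpha^i),\qquad \varphi(\xi;\alpha)=c\,\sin(\omega\cdot\xi+\eta).
\end{equation}
The parameters of a unit are $\alpha=(c,\omega,\eta)$, where $c\in\R^m$ and $\omega=(w,a)$ collects the weights of $y$ and of $\zeta$. The function $f^0$ is a fixed baseline model. All parameters are trained, with the scaling of \cite{SMS}:
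\begin{equation}\label{eq:GD}
\dot\alpha^i_t=-N^{2\beta-1}\nabla_{\alpha^i}J,\qquad \dot\kappa_t=-\partial_\kappa J,\qquad \kappa_0=1 .
\end{equation}
In case (P), $\kappa$ plays no role. In case (NS), one can regard $(1-\kappa)Q(u,u)$ as one more term of the closure.

\begin{assumption}\label{A:net}
We take $\beta\in(1/2,1)$. The $\alpha^i_0$ are i.i.d.\ with law $\mu_0$, under which $c,\omega,\eta$ are independent, $c$ is bounded with mean zero, and $\eta$ is uniform on $[-\pi,\pi]$. The density $\rho$ of $\omega$ satisfies, for some $b>0$ and $r>2d+4$,
\[
C^{-1}\le \rho(w,a)\,(1+|w|)^{r}e^{b|a|}\le C .
\]
The baseline $f^0$ is any element of the space $\cH$ of functions on $\Xi$ with finite norm
\[
\norm f_{\cH}=\inf\Big\{\|\rho^{-1/2}\check f\|_{L^2}:\ f(\xi)=\operatorname{Re}\int e^{i\omega\cdot\xi}\check f(\omega)\,d\omega\ \text{ on }\Xi\Big\}.
\]
\end{assumption}

By Lemma \ref{L:kernel}, $\cH$ contains all polynomials in $\zeta$ with smooth coefficients in $y$. Hence $F[f^0]$ may contain any smooth forcing, any linear lower-order terms with smooth coefficients, and nonlinear terms such as $u_iu_j/\jz$.

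\paragraph{The limit system.} For vector-valued $\vartheta\in L^2(\mu_0)$, let $\cT\vartheta=\int\nabla_\alpha\varphi(\cdot\,;\alpha)\vartheta(\alpha)\,\mu_0(d\alpha)$. The limit system is the gradient flow $\dot\theta=-\nabla J$ for
\begin{equation}\label{eq:limit}
\theta=(\vartheta,\kappa)\in\Theta=L^2(\mu_0)\times\R,\qquad F_\theta=F[f],\quad f=f^0+\cT\vartheta,\qquad \theta_0=(0,1).
\end{equation}
In terms of the tangent kernel $B(\xi,\xi')=\int\nabla_\alpha\varphi(\xi;\alpha)\nabla_\alpha\varphi(\xi';\alpha)^\top\mu_0(d\alpha)$, the closure evolves by
\[
\dot f_t(\xi)=-\int_\Omega B\big(\xi,(y,\zeta(z(u_t)))\big)\,\langle z(u_t)\rangle\,\hat u_t\,dy .
\]
We write $J^N_t$ and $\bar J_t$ for the objective along \eqref{eq:GD} and along the limit system.

\begin{theorem}\label{T:wide}
Under Assumptions \ref{A:pde} and \ref{A:net}, both flows have unique solutions for all $t\ge0$. For every $T<\infty$, $\sup_{t\le T}\|u^N_t-u_t\|\to0$ in probability as $N\to\infty$.
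\end{theorem}

The next two theorems are the principal results.

\begin{theorem}\label{T:main}
Under Assumptions \ref{A:pde} and \ref{A:net}, $u_t\to h$ strongly in $L^2(\Omega)$ as $t\to\infty$. More precisely, for each admissible $v$ there are $C,c>0$ such that
\begin{equation}\label{eq:rate}
\bar J_t\le \ell(v)+C\,(\log(2+t))^{-c}\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

\begin{theorem}\label{T:prelimit}
Under Assumptions \ref{A:pde} and \ref{A:net}, given $\epsilon>0$ one can find $\tau$ and $N_0$ such that $\mathbb E J^N_t\le\epsilon$ whenever $t\ge\tau$ and $N\ge N_0$.
\end{theorem}

\paragraph{Deep networks of finite width.} The particular activation, the initial law and the limit $N\to\infty$ can all be dispensed with if the network has a positional encoding and skip connections. Let $\Psi$ be a finite-dimensional space of smooth functions such that every element of $\mathcal V=u_{\rm in}+\Psi$ is admissible. Let $\Psi_1$ be the span of $\Psi$ and $u_{\rm in}$. An \emph{encoding} is a continuous vector-valued function $\gamma$ on $\bar\Omega$ such that the components of $z(\psi)$, $\cA\psi$ and $Q(\psi,\psi')$, for $\psi,\psi'\in\Psi_1$, are linear combinations of those of $\gamma$. For example, in case (NS), if $\Psi_1$ consists of polynomials in $s$ and trigonometric polynomials in $x$, finitely many Fourier modes times monomials in $(s,\lambda)$ form an encoding. Let
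\begin{equation}\label{eq:deep}
F_\theta(y,z)=W_3\,\mathcal N\big(W_1z+W_2\gamma(y);W_0\big)+W_4\gamma(y)+q_\chi(y,z),\qquad \chi\in\Psi_1 .
\end{equation}
The map $\mathcal N$ is jointly $C^2$ and grows at most linearly in its input, locally uniformly in $W_0$. It may be a network of any depth and width with tanh, sigmoid, softplus or GELU units. The last term of \eqref{eq:deep} vanishes in case (P). A known forcing can be included in $\gamma$. We train $\theta=(W_0,\dots,W_4,\chi,\kappa)$ by $\dot\theta=-\nabla J$.

\begin{theorem}\label{T:deep}
Let Assumption \ref{A:pde} hold. From every initial parameter the flow exists for all time, and there are $C,c>0$ such that the following hold.
\begin{itemize}
\item[(a)] For the objective \eqref{eq:J}, $J(\theta_t)\le\min_{v\in\mathcal V}\ell(v)+C(1+t)^{-c}$.
\item[(b)] Take instead the moment objective $J=\frac12\sum_{l=1}^k(u-h,\phi_l)^2$ of \cite{SMS}, with $\phi_l\in L^2(\Omega)$ linearly independent as functionals on $\Psi$. Then $J(\theta_t)\le J(\theta_0)e^{-ct}$, and $\theta_t$ converges. This remains true when $\kappa$ is frozen at $1$.
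\end{itemize}
\end{theorem}

\section{Steady Models and RANS Closures}\label{S:steady}

We now delete the variable $s$, so that $\cA=A$. Let $U\subset\R^d$, $d\le3$, be a smooth bounded domain, with $u=0$ on $\partial U$. The operators $A$ and $Q$ are either those of (P), or those of the Navier--Stokes equations with $m=d\in\{2,3\}$ and any $\nu(\lambda)>0$. Let $Y=\Pi L^2$, $V=H^1_0\cap Y$, $X=H^2\cap V$, and $h\in Y$. We use the infinite-width model \eqref{eq:limit} under Assumption \ref{A:net}, starting from any solution $u_0\in X$ of $\mathcal E(\theta_0,u_0)=0$.

A steady equation may have several solutions. Adjoint gradient descent follows the branch through $u_0$:
\begin{equation}\label{eq:branch}
\dot\theta=-G^*\hat u,\qquad L^*\hat u=u-h,\qquad L\dot u=G\dot\theta .
\end{equation}
This makes sense while $L:X\to Y$ is invertible. For $\delta>0$, we also consider the \emph{damped flow}: the gradient flow of $\ell(u)$ on the set $\{\mathcal E(\theta,u)=0\}$, with the metric $\norm{d\theta}_\Theta^2+\delta\norm{du}_X^2$. Where $L$ is invertible, it takes the form
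\[
\dot\theta=-(I+\delta D^*D)^{-1}\nabla J,\qquad D=L^{-1}G .
\]
It is thus a Levenberg--Marquardt type method \cite{Mar}, with arclength measured as in continuation methods \cite{Kel}.

\begin{theorem}\label{T:steady}
\begin{itemize}
\item[(a)] Suppose $L$ is invertible initially, and let $[0,T_*)$ be the maximal interval of \eqref{eq:branch}. If $T_*=\infty$, then \eqref{eq:rate} holds and $u_t\to h$ in $L^2$. If $T_*<\infty$, the trajectory is precompact in $\Theta\times X$ and $L$ is singular at every limit point as $t\uparrow T_*$.
\item[(b)] There are smooth data with $d=m=K=1$ for which $T_*<\infty$ and $\bar J_t\ge1/4$ on $[0,T_*)$.
\item[(c)] For every $\delta>0$ and every $u_0$, the damped flow exists for all time, \eqref{eq:rate} holds, and $u_t\to h$ in $L^2$.
\end{itemize}
\end{theorem}

So far the network has modeled the Reynolds force. If it models the Reynolds \emph{stress}, then $f$ is matrix-valued and the equation is quasilinear:
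\[
-\nu\Delta u+(u\cdot\nabla)u+\nabla\mathsf p=\nabla\cdot F[f](y,u,\nabla u),\qquad\nabla\cdot u=0 .
\]
There is no parameter $\kappa$ here. With $F=F[f]$, the weak forms of this equation and its adjoint are
\begin{align}
(\nu\nabla u-u\otimes u+F,\nabla\psi)&=0,\label{eq:rans}\\
(\nu\nabla\psi-u\otimes\psi-\psi\otimes u+\partial_zF\,z(\psi),\nabla\hat u)&=(u-h,\psi),\qquad\psi\in V,\label{eq:ransadj}
\end{align}
and training is given by $(\dot\vartheta,\vartheta')_{L^2(\mu_0)}=(F[\cT\vartheta'],\nabla\hat u)$ for all $\vartheta'$. Nothing prevents such a closure from destroying ellipticity, so the next result is conditional. It says that training can fail only by breaking down or by superpolynomial growth of the adjoint.

\begin{theorem}\label{T:rans}
Suppose this system has a solution with $(\vartheta,u)\in C^1([0,\infty);L^2(\mu_0)\times V)$ and $\hat u_t\in V$, and that $\norm{\nabla\hat u_t}_{L^1}\le C(1+t)^k$ for some $C,k$. Then \eqref{eq:rate} holds and $u_t\to h$ in $L^2$.
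\end{theorem}

For channel flow, a monotone network makes such a hypothesis unnecessary. Let $U=(-1,1)$, let $\nu(y)>0$ be a continuous baseline viscosity, and let the continuous function $g(y)$ be a primitive in $x$ of the driving force. Consider
\begin{equation}\label{eq:channel}
\big(\nu u'+F_\theta(y,u')+g\big)'=0,\quad u(\pm1)=0,\qquad
F_\theta=\sum_{i=1}^Nc_i^2a_i\,\sigma\big(a_iu'+w_i\cdot\gamma(y)\big)+W\cdot\gamma(y).
\end{equation}
Here $\sigma\in C^2$ is nondecreasing, and all of $c_i,a_i,w_i,W$ are trained. Let $\mathcal V=\Psi$ be a finite-dimensional space of smooth profiles vanishing at the walls. We require that $\gamma$ be continuous, and that the span of its components contain $g$, $\psi'$ and $\nu\psi'$ for $\psi\in\Psi$.

\begin{theorem}\label{T:channel}
For every $N$ and every initialization, the conclusions of Theorem \ref{T:deep} hold for \eqref{eq:channel}.
\end{theorem}

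\section{A-priori bounds for the kernel}\label{S:kernel}

This section applies to both time-dependent and steady models. Let $\cC$ be the Banach space of functions on $\Xi$ that are continuous together with their first two derivatives along $\mathbb S^n$. Since $a$ has all moments, the Cauchy--Schwarz inequality gives $\norm f_\cC\le C\norm f_\cH$.

We have $F[f](y,z)=\tilde F(y,(1,z))$, where $\tilde F(y,Z)=|Z|f(y,Z/|Z|)$ is homogeneous of degree one in $Z$. For each component,
\begin{equation}\label{eq:hom}
\nabla_Z\tilde F=\zeta f+(I-\zeta\zeta^\top)\nabla_\zeta f .
\end{equation}
Since $|(1,z)|\ge1$, it follows that
\begin{equation}\label{eq:Fbounds}
|F[f]|\le\norm f_\infty\jz,\qquad|\partial_zF[f]|+|\partial_z^2F[f]|\le C\norm f_\cC .
\end{equation}

For a finite real vector measure $\fm$ on $\Xi$, put $\hat\fm(\omega)=\int e^{i\omega\cdot\xi}d\fm$. The definition of $\cH$ gives
\[
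\norm\fm_*:=\sup_{\norm f_\cH\le1}\int f\cdot d\fm=\Big(\int|\hat\fm|^2\rho\,d\omega\Big)^{1/2}.
\]
If $z(u)$ and $g$ belong to $L^2(\Omega)$, define the measure $\fm[u,g]$ by
\[
\int f\cdot d\fm[u,g]=\big(F[f](\cdot,z(u)),g\big).
\]
Let $\cP$ be the set of polynomials in $\zeta$ whose coefficients are real, smooth, compactly supported functions of $y$. Every function that is affine in $z$ with smooth coefficients equals $F[P]$ for some $P$ with entries in $\cP$. Finally, $|g|_k$ denotes the $H^k$ norm, on the whole space of the variables $(s,x)$, of the extension of $g$ by zero, with squares summed over the cases.

\begin{lemma}\label{L:kernel}
Under Assumption \ref{A:net}:
\begin{itemize}
\item[(a)] $\cP\subset\cH$, and for $P\in\cP$ we have $\norm{Pf}_\cH\le C_P\norm f_\cH$ and $\norm{P\fm}_*\le C_P\norm\fm_*$.
\item[(b)] $\norm{\cT\vartheta}_\cH\le C\norm\vartheta_{L^2(\mu_0)}$ and $\norm\fm_*\le\sqrt2\,\norm{\cT^*\fm}_{L^2(\mu_0)}$.
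\item[(c)] $|g|_{-r/2}\le C\norm{\fm[u,g]}_*$, with $C$ independent of $u$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On $\Xi$, $P$ agrees with $Pe^{1-|\zeta|^2}$. The Fourier transform $\check P$ of this function decays rapidly in $w$ and like a Gaussian in $a$. Hence $P\in\cH$. The assumption on $\rho$ gives
\[
\rho(\omega-\omega')\le C(1+|w'|)^re^{b|a'|}\rho(\omega).
\]
By Minkowski's inequality,
\[
\|\rho^{-1/2}(\check P*\check f)\|_{L^2}\le C\|\rho^{-1/2}\check f\|_{L^2}\int|\check P(\omega')|(1+|w'|)^{r/2}e^{b|a'|/2}d\omega' .
\]
This bounds $Pf$, and the bound on $P\fm$ follows by duality.

(b) For a scalar $k\in L^2(\mu_0)$,
\[
\int k\,e^{i(\omega\cdot\xi+\eta)}d\mu_0=\int e^{i\omega\cdot\xi}\,\mathbb E[ke^{i\eta}\mid\omega]\,\rho\,d\omega .
\]
The real and imaginary parts therefore have $\cH$ norm at most $\norm k_{L^2(\mu_0)}$. Since $c$ is bounded, $\cT\vartheta$ is a finite sum of such functions, some multiplied by a coordinate of $\xi$. Part (a) gives the first bound. The $c$-component of $\cT^*\fm$ is $\operatorname{Im}(e^{i\eta}\hat\fm(\omega))$, and its squared norm is $\frac12\norm\fm_*^2$.

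(c) Let $\chi_k(\lambda)$ be a smooth cutoff equal to one at $\lambda_k$ and zero at the other labels. For a Schwartz function $\psi(s,x)$, set $f=\psi\chi_k\zeta_0e^{1-|\zeta|^2}$. Then $F[f]=\psi\chi_k$ and $\norm f_\cH\le C\norm\psi_{H^{r/2}}$. Take the supremum over $\psi$.
\end{proof}

For a smooth function $v$, define
\begin{equation}\label{eq:D}
\cD_vF(y,z)=F(y,z)-\partial_zF(y,z)\,\big(z-z(v)(y)\big).
\end{equation}
This is the infinitesimal change in a closure when the unknown is dilated about $v$. The next lemma shows that the derivative in \eqref{eq:D} costs only a logarithm.

\begin{lemma}\label{L:log}
For $f\in\cH$, $z(u),g\in L^2(\Omega)$ and every $\Lambda\ge1$,
\[
\big|\big(\cD_vF[f](\cdot,z(u)),g\big)\big|\le C_v\norm f_\cH\Big(\Lambda\norm{\fm[u,g]}_*+e^{-b\Lambda/4}\norm g_{L^1}\Big).
\]
\end{lemma}

\begin{proof}
Euler's identity gives $F[f]=(1,z)\cdot\nabla_Z\tilde F$, and hence $\cD_vF[f]=(1,z(v))\cdot\nabla_Z\tilde F$. By \eqref{eq:hom} and $\zeta_0\jz=1$, there are $P,P_j\in\cP$, depending only on $v$, such that
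\[
\cD_vF[f]=F\Big[\zeta_0Pf+\sum_{j=0}^n\zeta_0P_j\,\partial_{\zeta_j}f\Big].
\]
Here $f$ is extended off the sphere by any representation $\check f$. Write $\fm=\fm[u,g]$. The first term contributes at most $C\norm f_\cH\norm\fm_*$. For the others, let $\fm_j=\zeta_0P_j\fm$. Then $\norm{\fm_j}_*\le C\norm\fm_*$. Also $|\hat\fm_j|\le C\norm g_{L^1}$, because $\zeta_0$ cancels the weight $\jz$ in $\fm$. Splitting the frequency integral at $|a|=\Lambda$, we get
\[
\Big|\int\partial_{\zeta_j}f\cdot d\fm_j\Big|\le\int|a||\check f||\hat\fm_j|\,d\omega
\le\|\rho^{-1/2}\check f\|_{L^2}\Big(\Lambda\norm{\fm_j}_*+C\norm g_{L^1}\Big(\int_{|a|>\Lambda}|a|^2\rho\,d\omega\Big)^{1/2}\Big).
\]
The last integral is at most $Ce^{-b\Lambda/2}$. Take the infimum over $\check f$.
\end{proof}

\section{Well-posedness and the limit $N\to\infty$, proof of Theorem \ref{T:wide}}\label{S:wp}

In Sections \ref{S:wp}--\ref{S:prelimit} the model is time-dependent. Fix $p>d+2$. Let $X$ be the subspace of $W^{2,1}_p(\Omega)$ with zero initial value that satisfies the boundary and divergence conditions, and let $Y=\Pi L^p(\Omega)$. Let $V$ be the subspace of $H^1(U)$ defined by the boundary and divergence conditions. We use the following classical facts.
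\begin{itemize}
\item[(F1)] $\Pi\cA:X\to Y$ is an isomorphism, and $u\mapsto z(u)$ is compact from $W^{2,1}_p$ into $C(\bar\Omega)$ \cite[Chapters II and IV]{LSU}. In case (NS), $\Pi$ is bounded on $L^p$ and commutes with the heat operator.
\item[(F2)] Linear parabolic problems in variational form with bounded lower-order coefficients have unique solutions in $L^2(0,S;V)\cap H^1(0,S;V')$. This space embeds in $H^{1/2}((0,S)\times U)$, and extension by zero is bounded on $H^{1/4}$ \cite[Chapters 1 and 3]{LM}.
\end{itemize}

\begin{lemma}\label{L:wp}
Let $F_\theta$ be either $F[f]$, with $\theta=(f,\kappa)\in\cC\times\R$, or the closure \eqref{eq:deep}. Then \eqref{eq:PDE} has a unique solution $u\in u_{\rm in}+X$, and $L:X\to Y$ is invertible. The map $\theta\mapsto u$ has the locally Lipschitz derivative $L^{-1}G$. The adjoint solution satisfies
\begin{equation}\label{eq:adj}
(\hat u,L\psi)=(u-h,\psi)\quad\text{for }\psi\in X,\qquad\nabla J=G^*\hat u .
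\end{equation}
\end{lemma}

\begin{proof}
Fix $M$ with $|F_\theta|\le M\jz$. Testing \eqref{eq:PDE} with $u$ and using Young's inequality gives, in each case,
\begin{equation}\label{eq:energy}
\frac d{ds}\norm u_{L^2(U)}^2+c\norm{\nabla u}_{L^2(U)}^2\le C(1+M^2)\big(1+\norm u_{L^2(U)}^2\big).
\end{equation}
In case (NS) we also test with $-\Delta u$. Since $\int_UQ(u,u)\cdot\Delta u\,dx=0$ for periodic divergence-free fields in two dimensions,
\begin{equation}\label{eq:enstrophy}
\frac d{ds}\norm{\nabla u}_{L^2(U)}^2\le CM^2\big(1+\norm u_{H^1(U)}^2\big).
\end{equation}
Thus $\norm u$ is bounded a priori. In case (NS), so are $\sup_s\norm u_{H^1(U)}$ and $\norm u_{L^p}$. By (F1) and Ehrling's lemma,
\[
\norm u_{W^{2,1}_p}\le C(1+\norm{z(u)}_\infty)\le\tfrac12\norm u_{W^{2,1}_p}+C'(1+\norm u).
\]
The bound is uniform when $F_\theta$ and $\kappa$ are multiplied by a number in $[0,1]$. The nonlinear terms are compact by (F1), so the Leray--Schauder theorem gives a solution.

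The difference of two solutions solves a linear problem with bounded coefficients and zero data, so it vanishes by (F2). For the same reason $L$ is injective. Being a compact perturbation of $\Pi\cA$, it is invertible. By \eqref{eq:Fbounds}, or the regularity of $\mathcal N$, the map $\mathcal E$ has a locally Lipschitz derivative, and the implicit function theorem applies. Finally, (F2) provides $\hat u$, and integration by parts gives \eqref{eq:adj}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:wide}]
After a rescaling of the parameters, each flow is a gradient flow in a Hilbert space with a locally Lipschitz vector field. It satisfies $\int\|\dot\theta\|^2dt\le J(\theta_0)$. Hence $\theta_t$ has a limit at the end of any bounded interval of existence, and the flow is global.

Regard $J$ as a function on $\cC\times\R$. Then $\partial_fJ=\fm[u,\hat u]$, and the two flows satisfy
\[
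\dot f^N=-B^N_t\,\partial_fJ(f^N,\kappa^N),\qquad\dot f=-B\,\partial_fJ(f,\kappa),
\]
together with the same equation for $\kappa$. Here
\[
B^N_t=\frac1N\sum_{i=1}^N\mathsf k(\alpha^i_t),\qquad B=\int\mathsf k\,d\mu_0,\qquad\mathsf k(\alpha)=\sum_j\partial_{\alpha_j}\varphi\otimes\partial_{\alpha_j}\varphi\in\mathcal L(\cC^*,\cC).
\]
For bounded $c$, the norms of $\mathsf k$ and its derivative are at most $C(1+|a|)^4$. So $\mathsf k$ is Bochner integrable, and $B^N_0\to B$ in operator norm by the law of large numbers.

To estimate the initial value, choose $k\in(d+2,r-d-2)$. Consider the Hilbert space of functions of $\xi$ whose Fourier transform is square integrable with weight $(1+|w|)^k(1+|a|)^{n+6}$. Its norm dominates that of $\cC$. After multiplication by a smooth cutoff equal to one near $\Xi$, the $\varphi(\cdot\,;\alpha^i_0)$ are independent centered elements of this space with finite second moment. Therefore
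\begin{equation}\label{eq:init}
\mathbb E\|f^N_0-f^0\|_\cC^2\le CN^{1-2\beta}.
\end{equation}

Let $\Delta_t=\|f^N_t-f_t\|_\cC+|\kappa^N_t-\kappa_t|$. The limit trajectory over $[0,T]$ is compact. Hence there is $\epsilon_0>0$ such that, on the $\epsilon_0$-balls around its points, the maps $u$ and $DJ$ are uniformly Lipschitz and $\fm[u,\hat u]$ has uniformly bounded total variation. Up to the first time that $\Delta_t=\epsilon_0$, the equation
\[
\dot\alpha^i=-N^{\beta-1}\int\nabla_\alpha\varphi(\xi;\alpha^i)^\top d\fm[u^N,\hat u^N]
\]
gives first $|c^i_t-c^i_0|\le CN^{\beta-1}$, and then $|\alpha^i_t-\alpha^i_0|\le CN^{\beta-1}$. Gronwall's inequality yields, up to that time,
\[
\Delta_t\le C\Big(\Delta_0+\|B^N_0-B\|+N^{\beta-1}\frac1N\sum_{i=1}^N(1+|a^i_0|)^4\Big).
\]
The right side tends to zero in probability. So $\sup_{t\le T}\Delta_t\to0$ in probability, and the convergence of $u^N$ follows.
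\end{proof}

\section{Global convergence of the limit system, proof of Theorem \ref{T:main}}\label{S:limit}

We measure the size of the closure by the length of the training path:
\[
R_t=2+\int_0^t\|\dot\theta_\tau\|_\Theta\,d\tau .
\]
From now on, constants do not depend on $t$ or $\Lambda$. By Lemma \ref{L:kernel}(b) and the monotonicity of $\bar J$,
\begin{equation}\label{eq:R}
\norm{f_t}_\cH+|\kappa_t|\le CR_t,\quad\dot R=\norm{G^*\hat u}_\Theta,\quad\frac{d\bar J}{dt}=-\dot R^2,\quad R_t\le C\sqrt{1+t},\quad\norm{u_t}\le C .
\end{equation}
Moreover $G^*\hat u=\big(\cT^*\fm[u,\hat u],-(\hat u,Q(u,u))\big)$. Lemma \ref{L:kernel}(b) and (c) therefore give
\begin{equation}\label{eq:G}
|\hat u|_{-r/2}+\norm{\fm[u,\hat u]}_*+|(\hat u,Q(u,u))|\le C\norm{G^*\hat u}_\Theta .
\end{equation}

\begin{lemma}\label{L:identity}
Let $u$ solve \eqref{eq:PDE} with closure $F$, and let $v$ be admissible. Then
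\begin{equation}\label{eq:identity}
L(u-v)=\Pi\big[\cD_vF-\cA v-\kappa q_v+\kappa Q(u,u)\big],
\end{equation}
where $\cD_vF$ and $q_v$ are evaluated at $(y,z(u))$. If $F=F[f]$ and $1+\norm f_\cH+|\kappa|\le CR$, then for every $\hat u\in\Pi L^2$ and $\Lambda\ge1$,
\begin{equation}\label{eq:key}
|(\hat u,L(u-v))|\le C_vR\Big(\Lambda\norm{G^*\hat u}_\Theta+e^{-b\Lambda/4}\norm{\hat u}\Big).
\end{equation}
Both statements also hold for steady models.
\end{lemma}

\begin{proof}
We have $u-v\in X$, and by \eqref{eq:L},
\[
L(u-v)=\Pi\big[\cA u-\cA v+2\kappa Q(u,u)-\kappa q_v-\partial_zF\,(z(u)-z(v))\big].
\]
Substituting $\Pi[\cA u+\kappa Q(u,u)]=\Pi F$ gives \eqref{eq:identity}. Now pair with $\hat u$. Lemma \ref{L:log} bounds the first term. The terms $\cA v$ and $q_v$ have the form $F[P]$ with fixed $P\in\cH$, so they contribute at most $C_vR\norm{\fm[u,\hat u]}_*$. Apply \eqref{eq:G} to these bounds and to the last term.
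\end{proof}

To use \eqref{eq:key} with $\Lambda$ of logarithmic size, we need a polynomial bound on $\hat u$. Gronwall's inequality gives only an exponential one. We use instead the fact that the gradient controls a negative Sobolev norm of $\hat u$.

\begin{lemma}\label{L:adjoint}
Along the limit flow, $\norm{\hat u}\le1+CR^{18r}\dot R$.
\end{lemma}

\begin{proof}
Integrate \eqref{eq:energy} in $s$, using $M\le CR$ and the bound $\norm u\le C$ supplied by the loss. This gives $\sup_s\norm u_{L^2(U)}+\norm{\nabla u}\le CR$. In case (NS), \eqref{eq:enstrophy} then gives $\sup_s\norm u_{H^1(U)}\le CR^2$.

Let $L_1=L-\Pi\cA$. By \eqref{eq:Fbounds}, and by Ladyzhenskaya's inequality in case (NS), we have at each time $s$
\[
\Big|\int_UL_1\psi\cdot\psi'\,dx\Big|\le CR^3\norm\psi_V\norm{\psi'}_V^{1/2}\norm{\psi'}_{L^2(U)}^{1/2},\qquad\psi,\psi'\in V .
\]
Test the adjoint equation with $\hat u$, integrate over $(0,S)$, and drop the nonnegative term at $s=0$:
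\[
\norm{\hat u}_{L^2V}^2\le C(1+\norm{\hat u}^2)+CR^3\norm{\hat u}_{L^2V}^{3/2}\norm{\hat u}^{1/2}.
\]
Thus $\norm{\hat u}_{L^2V}\le CR^6(1+\norm{\hat u})$. The adjoint equation then gives $\norm{\partial_s\hat u}_{L^2V'}\le CR^9(1+\norm{\hat u})$. By (F2),
\[
|\hat u|_{1/4}\le C_1R^9(1+\norm{\hat u}).
\]
Splitting frequencies at $\epsilon^{-4}$ shows that $\norm{\hat u}\le\epsilon|\hat u|_{1/4}+\epsilon^{-2r}|\hat u|_{-r/2}$. Choose $\epsilon=1/(2C_1R^9)$ and apply \eqref{eq:G}.
\end{proof}

The last ingredient is an argument of Osgood type.

\begin{lemma}\label{L:osgood}
Let $E,R\in C^1[0,\infty)$, with $E$ bounded below, $R\ge2$, $\dot R\ge0$ and $\dot E=-\dot R^2$. Suppose that
\begin{equation}\label{eq:osgood}
E\le C_0R\dot R\log(2+t)+\frac{C_0}{1+t}.
\end{equation}
Then $E(t)\le C(\log(2+t))^{-c}$ for some $C,c>0$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $R\le C\sqrt{1+t}$. Let $T$ be large. We may suppose that $E(T)\ge1/\log T$. Set $t_0=(\log T)^4$. On $[t_0,T]$ we have $E\ge t^{-1/4}$, so the last term of \eqref{eq:osgood} is at most $E/2$. Hence
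\begin{equation}\label{eq:os2}
R\dot R\ge\frac E{2C_0\log(2+t)}\ge t^{-1/2}\qquad\text{on }[t_0,T].
\end{equation}
Integration gives $R(t)^2\ge4(\sqrt t-\sqrt{t_0})\ge\sqrt t$ on $[2t_0,T]$. There $\log(2+t)\le C\log R$, and the first inequality in \eqref{eq:os2} yields
\[
\dot E=-\dot R^2\le-c\,E\,\frac{\dot R}{R\log R}.
\]
Therefore
\[
E(T)\le E(0)\Big(\frac{\log R(2t_0)}{\log R(T)}\Big)^c\le C\Big(\frac{\log\log T}{\log T}\Big)^c .
\]
The claim follows with a smaller $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Let $v$ be admissible and $E=\bar J-\ell(v)$. Convexity of $\ell$ and \eqref{eq:adj} give
\[
E\le(u-h,u-v)=(\hat u,L(u-v)).
\]
By Lemmas \ref{L:identity} and \ref{L:adjoint},
\[
E\le CR\Big(\Lambda\dot R+e^{-b\Lambda/4}\big(1+R^{18r}\dot R\big)\Big).
\]
Since $R\le C\sqrt{1+t}$, the choice $\Lambda=C'\log(2+t)$ with $C'$ large gives \eqref{eq:osgood}. Lemma \ref{L:osgood} proves \eqref{eq:rate}. The infimum of $\ell(v)$ over admissible $v$ is zero, so $\bar J_t\to0$.
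\end{proof}

\begin{remark}\label{R:frozen}
If $\kappa$ is frozen at $1$ in case (NS), then $u_t$ still converges weakly to $h$ along a sequence of times. Indeed, subtracting \eqref{eq:identity} for two admissible functions $v$ and $v+\psi$ cancels the term $Q(u,u)$. The proof above then bounds $|(u_t-h,\psi)|$ by $C_\psi(R\dot R\log(2+t)+(1+t)^{-1})$. Moreover $\liminf R\dot R\log(2+t)=0$. Otherwise Lemma \ref{L:osgood} would apply to $E=\bar J+1\ge1$, which is impossible.
\end{remark}

\section{Global convergence of the pre-limit system, proof of Theorem \ref{T:prelimit}}\label{S:prelimit}

Let $M_N=\|f^N_0-f^0\|_\infty$. By \eqref{eq:energy}, $J^N_0\le Ce^{CM_N^2}$. By \eqref{eq:init}, $\mathbb EM_N\le C$. Changing one unit changes $M_N$ by at most $CN^{-\beta}$, so McDiarmid's inequality gives
\[
\mathbb P(M_N>\mathbb EM_N+x)\le\exp(-cN^{2\beta-1}x^2),\qquad x>0 .
\]
Hence $\mathbb E(J^N_0)^2\le C$ for all large $N$.

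By Theorem \ref{T:main}, we can choose $\tau$ with $\bar J_\tau\le\epsilon/4$. Since $J^N_t$ is nonincreasing, for $t\ge\tau$ we have
\[
\mathbb EJ^N_t\le\frac\epsilon2+\big(\mathbb E(J^N_0)^2\big)^{1/2}\,\mathbb P\big(J^N_\tau>\epsilon/2\big)^{1/2}.
\]
The probability tends to zero by Theorem \ref{T:wide}. \qed

\section{Proofs of Theorems \ref{T:steady} and \ref{T:rans}}\label{S:steadyproof}

The spaces $X,Y,V$ are now those of Section \ref{S:steady}. By elliptic and Stokes regularity \cite[Chapter I]{Tem}, $\Pi A:X\to Y$ is an isomorphism. Since $d\le3$, the map $z$ is bounded from $X$ to $L^4$. So \eqref{eq:Fbounds} shows that $\mathcal E:\Theta\times X\to Y$ has a locally Lipschitz derivative. The embedding $H^{7/4}\subset L^\infty\cap W^{1,3}$ gives
\begin{equation}\label{eq:L1}
\norm{(L-\Pi A)\psi}\le CM\norm\psi_{H^{7/4}},\qquad M=1+\norm f_\cH+|\kappa|\norm u_{H^1}.
\end{equation}
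In particular, $L$ is Fredholm of index zero.

\begin{lemma}\label{L:steadyadj}
For all $(\theta,u)\in\Theta\times X$ and $\hat u\in Y$,
\[
\norm{\hat u}\le C\norm{L^*\hat u}_{X'}+CM^{2r}\norm{G^*\hat u}_\Theta .
\]
\end{lemma}

\begin{proof}
Let $\psi=(\Pi A)^{-1}\hat u$. Then $\norm\psi_X\le C\norm{\hat u}$, and testing with $\psi$ gives $\norm\psi_{H^1}\le C|\hat u|_{-1}$. By interpolation,
\[
\norm\psi_{H^{7/4}}\le C\norm{\hat u}^{3/4}|\hat u|_{-1}^{1/4}\le C\norm{\hat u}^{1-\frac1{2r}}|\hat u|_{-r/2}^{\frac1{2r}} .
\]
Since $\norm{\hat u}^2=(\hat u,L\psi)-(\hat u,(L-\Pi A)\psi)$, \eqref{eq:L1} implies
\[
\norm{\hat u}\le C\norm{L^*\hat u}_{X'}+CM\norm{\hat u}^{1-\frac1{2r}}|\hat u|_{-r/2}^{\frac1{2r}} .
\]
Young's inequality and \eqref{eq:G} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:steady}]
(a) System \eqref{eq:branch} is a locally Lipschitz ODE on the open set where $L$ is invertible. It preserves $\mathcal E=0$ and satisfies \eqref{eq:R}. Testing the PDE with $u$ gives $\norm u_{H^1}\le CR$, so $M\le CR^2$. Lemma \ref{L:steadyadj} then gives $\norm{\hat u}\le C(1+R^{4r}\dot R)$. If $T_*=\infty$, the proof of Theorem \ref{T:main} applies with this bound in place of Lemma \ref{L:adjoint}.

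If $T_*<\infty$, then $R$ is bounded and $\theta_t$ converges. The PDE gives $\norm u_X\le C(1+\norm u_{H^{7/4}})$. By interpolation, $u_t$ is bounded in $X$. It is therefore precompact in $H^{7/4}$, and then, by the PDE again, in $X$. If $L$ were invertible at a limit point, solutions starting near that point would exist for a fixed length of time. This would contradict the maximality of $T_*$.

(b) Take $U=(0,\pi)$, $A=-\partial_x^2$, $h=e_1=\sqrt{2/\pi}\,\sin x$, and
\[
F[f^0]=u+u^2/\jz+g(x),\qquad\text{that is,}\qquad f^0=\zeta_1+\zeta_1^2+g\zeta_0 .
\]
The vector field \eqref{eq:branch} does not depend on $g$. At $(\theta_0,0)$ we have $L=-\partial_x^2-1$, which has the simple eigenvalue $0$ with eigenfunction $e_1$. In one dimension $z$ maps $X$ into $C(\bar U)$, so $L$ is a $C^1$ function of $(\theta,u)$. Near this point it therefore has a simple real eigenvalue $\varsigma(\theta,u)$ of class $C^1$, and it is invertible exactly when $\varsigma\ne0$. At $(\theta_0,0)$,
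\[
\partial_u\varsigma[e_1]=-2\int_0^\pi e_1^3\,dx<0 .
\]
As $(\theta,u)\to(\theta_0,0)$ with $\varsigma\ne0$, we have $\varsigma L^{-1}\to(\cdot,e_1)e_1$ in $\mathcal L(Y,X)$. Consequently,
\[
\varsigma\hat u\to-e_1,\qquad\varsigma\dot\theta\to G^*e_1,\qquad\varsigma^2\dot u\to\norm{G^*e_1}_\Theta^2e_1 ,
\]
and $G^*e_1\ne0$ by \eqref{eq:G}. Hence, in a fixed ball around $(\theta_0,0)$ and for $\varsigma\neq0$,
\[
\varsigma^2\dot\varsigma\le-c,\qquad\varsigma^2\|(\dot\theta,\dot u)\|\le C .
\]
Choose $u_0=-\epsilon e_1$ and $g=-u_0^2/\langle z(u_0)\rangle$. Then $u_0$ solves the PDE, and $0<\varsigma_0=O(\epsilon)$. While the trajectory is in the ball, its length is at most $C\varsigma_0/c$. For small $\epsilon$ it thus stays within $O(\epsilon)$ of the center, where $\ell=1/2$. Since $\varsigma$ remains positive, $T_*\le\varsigma_0^3/(3c)$.

(c) Let $\mathcal E'=(-G,L)$. Its range contains that of $L$, so it is closed. By Lemma \ref{L:steadyadj}, its range is dense. Thus $\mathcal E'$ is onto at every point, and $\{\mathcal E=0\}$ is a manifold. In the given metric, the orthogonal projection onto $\ker\mathcal E'$ is $I-\mathcal E'^*(\mathcal E'\mathcal E'^*)^{-1}\mathcal E'$, which is locally Lipschitz in $(\theta,u)$. So the damped flow is locally well posed.

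Let $R$ be $2$ plus the length of the trajectory in this metric. Then $d\bar J/dt=-\dot R^2$, so the flow is global, as in Section \ref{S:wp}. Also $\norm f_\cH+|\kappa|+\norm u_X\le CR\le C\sqrt{1+t}$, where the constants may depend on $\delta$. The projection formula supplies a multiplier $\hat u\in Y$ with
\[
\dot\theta=-G^*\hat u,\qquad(\hat u,L\psi)=(u-h,\psi)+\delta(\dot u,\psi)_X\quad\text{for }\psi\in X .
\]
Lemma \ref{L:steadyadj} gives $\norm{\hat u}\le C(1+R^{4r}\dot R)$. For admissible $v$,
\[
\bar J-\ell(v)\le(u-h,u-v)\le(\hat u,L(u-v))+CR\dot R .
\]
Now \eqref{eq:key} with $\Lambda=C'\log(2+t)$ gives \eqref{eq:osgood}, and Lemma \ref{L:osgood} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:rans}]
Let $R=2+\int_0^t\|\dot\vartheta\|$ and $\fm=\fm[u,\nabla\hat u]$. Then $\dot\vartheta=\cT^*\fm$, so $\norm\fm_*\le\sqrt2\dot R$. By \eqref{eq:Fbounds} and dominated convergence, we may differentiate \eqref{eq:rans} in $t$ for a fixed test function. Taking this test function to be $\hat u$, and taking $\psi=\dot u$ in \eqref{eq:ransadj}, we get $d\bar J/dt=-\dot R^2$.

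Next take $\psi=u-v$ in \eqref{eq:ransadj}, and subtract \emph{twice} equation \eqref{eq:rans} with $\psi=\hat u$. The terms $u\otimes u$ cancel, leaving
\[
(u-h,u-v)=\big(-\nu\nabla(u+v)+u\otimes v+v\otimes u-F-\cD_vF,\ \nabla\hat u\big).
\]
The first three terms are affine in $z(u)$ with fixed smooth coefficients. Lemmas \ref{L:kernel} and \ref{L:log} give
\[
\bar J-\ell(v)\le CR\big(\Lambda\dot R+e^{-b\Lambda/4}(1+t)^k\big).
\]
Choose $\Lambda=C'\log(2+t)$ and apply Lemma \ref{L:osgood}.
\end{proof}

\section{Proofs of Theorems \ref{T:deep} and \ref{T:channel}}\label{S:deepproof}

For these networks, the descent direction is realized exactly by a change of parameters.

\begin{proof}[Proof of Theorem \ref{T:deep}]
Global existence follows from Lemma \ref{L:wp} as before. For $v\in\mathcal V$, define a vector field $Z_v(\theta)$ with components
\begin{gather*}
W_0'=0,\qquad W_1'=-W_1,\qquad W_2'\gamma=W_1z(v),\qquad W_3'=W_3,\\
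W_4'\gamma=W_4\gamma+q_\chi(y,z(v))-\cA v,\qquad\chi'=-\kappa v,\qquad\kappa'=-\kappa .
\end{gather*}
Since $\gamma$ is an encoding, $W_2'$ and $W_4'$ exist and can be chosen affine in $\theta$. Hence $|Z_v(\theta)|\le C(1+|\theta|)$. Differentiating \eqref{eq:deep} shows that $GZ_v$ equals the right side of \eqref{eq:identity}. Therefore
\begin{equation}\label{eq:exact}
\partial_\theta u\,[Z_v]=L^{-1}GZ_v=u-v .
\end{equation}
Set $R=1+|\theta_0|+\int_0^t|\dot\theta|$. Then $|Z_v|\le CR$ and $\dot J=-\dot R^2$.

(a) Let $v$ minimize $\ell$ on $\mathcal V$, and let $E=J-\ell(v)$. By \eqref{eq:exact},
\[
E\le(u-h,u-v)=\nabla J\cdot Z_v\le CR\dot R .
\]
While $E>0$, this gives $\dot E\le-cE\dot R/R$, so $ER^c$ is nonincreasing and $R\le CE^{-1/c}$. Then $\dot E\le-c^2E^2/R^2\le-c'E^{2+2/c}$, which implies $E\le C(1+t)^{-c/(c+2)}$. Once $E\le0$, it stays so.

(b) Choose $\psi_l\in\Psi$ with $(\psi_l,\phi_j)=\delta_{lj}$. By \eqref{eq:exact}, the field $Z^l=Z_{u_{\rm in}}-Z_{u_{\rm in}+\psi_l}$ satisfies $\partial_\theta u[Z^l]=\psi_l$. It has no $\kappa$-component. Thus $\nabla J\cdot Z^l=(u-h,\phi_l)$, whether or not $\kappa$ is trained, and $\sqrt J\le CR\dot R$. While $J>0$,
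\[
\frac d{dt}\sqrt J=-\frac{\dot R^2}{2\sqrt J}\le-c\,\frac{\dot R}R .
\]
Hence $R\le R_0\exp(\sqrt{J(\theta_0)}/c)$, and $\theta_t$ converges. Since $R$ is bounded, $\dot J=-\dot R^2\le-c'J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:channel}]
Write $\partial F$ for the derivative of $F_\theta$ in $u'$, so that $\partial F=\sum c_i^2a_i^2\sigma'\ge0$. The total stress $\nu u'+F_\theta+g$ is therefore an increasing bijection of $u'\in\R$, with derivative at least $\nu$. In each case, setting it equal to a constant determines $u'$, and exactly one constant gives $\int_Uu'\,dx=0$. By the implicit function theorem, $u$ is a $C^2$ function of $\theta$. Hence the flow is global.

For $v\in\Psi$, let $Z_v$ be the affine vector field whose components in $c_i,a_i,w_i,W$ are $c_i,-a_i,\tilde w_i,\tilde W$, where
\[
\tilde w_i\cdot\gamma=a_iv',\qquad\tilde W\cdot\gamma=W\cdot\gamma+\nu v'+g .
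\]
Then
\[
\partial_\theta F_\theta[Z_v]=F_\theta-\partial F\,(u'-v')+\nu v'+g=(\nu u'+F_\theta+g)-(\nu+\partial F)(u-v)' .
\]
The first bracket on the right is constant in $x$. So $u-v$ solves the linearized equation, and \eqref{eq:exact} holds. The rest of the previous proof applies, with $u_{\rm in}=0$.
\end{proof}

\section{Extensions}\label{S:ext}

Our theorems concern the fit to the training data. They do not say that the learned closure is the physical one, which a finite set of solutions does not determine. They also use the input $y$, which is present in the closure of \cite{SMS}. It cannot simply be removed. Consider $-u''=F(u,u')$ on $(0,1)$, starting from $F=0$, with $h=\sin2\pi x$. All inputs of the network coincide and $\int\hat u\,dx=0$, so training is stationary. Yet $h$ solves the equation with $F=4\pi^2u$. Finding conditions on the data that give convergence for closures without $y$ is an open problem.

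Three further questions remain. The first is whether Theorem \ref{T:main} holds for the sigmoidal networks and the general known nonlinearities allowed in \cite{RSS}; our proof tolerates a logarithmic loss in Lemma \ref{L:log}, but not a power. The second is whether the convergence in Remark \ref{R:frozen} is strong. The third is to find stress closures in two and three dimensions for which the hypothesis of Theorem \ref{T:rans} holds automatically.

\end{document}
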